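# Minimax-Optimal Sample and Memory Bounds for Detectors That Learn the Prior Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Zhang and Nowak showed that a detector which knows both class-conditional densities, and learns the prior from $n$ training data, has excess risk of order $n^{-(1+\alpha)/2}$, where $\alpha$ is the margin exponent. We ask how much such a detector must remember. If the data pass through a time-invariant randomized machine with $S$ states, the minimax excess risk, with or without labels, has order
$$n^{-(1+\alpha)/2}+S^{-\max\{1,(1+\alpha)/2\}}.$$
One machine attains this rate for all $n$ and all $\alpha$ in a bounded range. In particular, $\sqrt n$ states suffice for the general rate $n^{-1/2}$, whereas an estimator of the prior that ignores the densities needs $n$. For each fixed pair of densities we also give an exact formula for the long-run minimax excess risk. When the likelihood ratio and its reciprocal are both unbounded, unlabeled data are exactly as good as labeled data for every $S$.

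## I. Introduction

A receiver may have an accurate model of its signals without knowing how often each is sent. If it cannot store its training data, it can proceed in two ways:

1. Maintain a general-purpose estimate of the prior and plug it into the likelihood ratio test.
2. Use the known densities to decide what is worth remembering.

Jiao, Zhang and Nowak [1] analyzed the first approach with unlimited memory. We show that with limited memory the second can be polynomially better, and we find its limits.

We begin with notation. A signal $X\in\mathbb R^d$ has known density $p_Y$, and $q=\mathbb P(Y=1)$ is unknown. Write $p_q=(1-q)p_0+qp_1$, $\eta=qp_1/p_q$ and $t=p_0/(p_0+p_1)$. The Bayes detector decides $H_1$ when $t(X)\le q$. Define
$$\mu(A)=\int_{\{t(x)\in A\}}(p_0+p_1)\,dx,\qquad A\subset(0,1).$$
Its total mass $|\mu|$ is at most 2. Since $t$ is sufficient, and the right decision is evident when $t\in\{0,1\}$, we describe a detector by the probability $\phi(t)$ of deciding $H_1$. Its excess risk is (compare Schervish [2])
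$$L(q,\phi)=\int\big[(t-q)_+\phi(t)+(q-t)_+(1-\phi(t))\big]\,\mu(dt).\tag{1}$$

An *$S$-state machine* starts in a fixed state. After each training datum it draws a new state from a law that depends only on the current state and that datum. Each state carries a detector. The data are i.i.d. and are either labeled, $(X_i,Y_i)$, or unlabeled, $X_i$. Let $\rho_n(q)$ be the expected excess risk after $n$ data, and let $\bar\rho(q)$ be its Cesàro limit.

As in [1], $\mathcal P_{\theta,\alpha}$ consists of the triples $(p_1,p_0,q)$ with $q\in[\theta,1-\theta]$ that satisfy Tsybakov's margin assumption [3],
$$P_X(0<|\eta(X)-1/2|\le u)\le C_0u^\alpha\quad\text{for all }u>0.\tag{MA}$$
With unlabeled data we also require total variation distance $V(p_1,p_0)\ge V_{\min}$. We fix $0<\theta<1/2$, $0\le\alpha<\infty$, $0<V_{\min}<1$ and $C_0\ge2^\alpha$. A smaller $C_0$ would force $\eta=1/2$ with positive probability. The minimax excess risk is
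$$\mathcal R_{n,S}=\sup_{p_0,p_1}\ \inf_{\text{machines}}\ \sup_{q:\,(p_1,p_0,q)\in\mathcal P_{\theta,\alpha}}\ \sup_{n'\ge n}\rho_{n'}(q).$$
The last supremum follows the convention of [4]: a machine must remain accurate once it has seen $n$ data.

Finite-memory inference is surveyed in [4]. Hellman and Cover [5] solved the testing of two simple hypotheses. Samaniego [6] and Leighton and Rivest [7] showed that the long-run squared error in estimating a coin's bias has order $1/S$. Berg, Ordentlich and Shayevitz [8] attained this order deterministically, using a chain of small tests. Resolution $\delta$ therefore costs about $1/\delta$ states in testing and $1/\delta^2$ in estimation, a gap studied in [9]. Related work treats individual sequences [10], machines with a free clock [11], and quantization of a known prior [12]. With unlimited memory, the relative value of unlabeled data is a ratio of Fisher informations [13]. We know of no published treatment of the margin assumption, or of the value of labels, for finite-state detectors.

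Our results are as follows. Theorems 1 and 2 determine the order of $\mathcal R_{n,S}$. They show that keeping the rate of [1] takes $S\asymp n^{\min\{1,(1+\alpha)/2\}}$ states. The main tool is a machine whose precision can be prescribed as a function of $q$, which interpolates between testing and estimation. Theorems 3 and 4 give the long-run excess risk for a fixed pair of densities. The price of missing labels there depends on the extreme values of the likelihood ratio, and total variation does not determine it.

Section II gives the convergence rates, Section III treats a fixed pair, and Section IV compares the results with [1]. The two longer proofs are in the appendices.

## II. Convergence Rates with Finite Memory

Put $\gamma=\max\{1,(1+\alpha)/2\}$ and $N=S-1$. Averaging the update rule over the known law of $X$ given $Y$ turns a labeled machine into one that reads only the bits $Y_i$. The following description of such machines is due to Leighton and Rivest [7].

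**Lemma 1.** *Let an $S$-state machine read Bernoulli$(z)$ bits, $0<z<1$. The Cesàro limit law of its state is obtained by applying a Markov kernel to a variable $K$ with law*
$$P_z(K=k)\propto u_kz^k(1-z)^{N-k},\qquad 0\le k\le N.\tag{2}$$
*Neither the kernel nor the weights $u_k\ge0$ depend on $z$.*

*Proof.* Consider the acyclic sets of possible transitions with at most one transition leaving each state. Call those of largest cardinality forests, and weight each by the product of its transition probabilities. By the Markov chain tree theorem [7], the limiting probability of state $j$ is the weighted fraction of forests in which the path from the initial state ends at $j$.

The set of forests does not depend on $z$. Each weight is a product of at most $N$ nonnegative linear forms in $(z,1-z)$. Multiplying by a power of $z+(1-z)$ and expanding gives the claim. ∎

The family (2) is exponential in $\operatorname{logit}z=\ln\frac z{1-z}$. Hence $m(z)=E_zK$ is nondecreasing, the Fisher information is $m'(z)/(z(1-z))$, and
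$$\mathrm{KL}(P_z\|P_{z'})\le(\operatorname{logit}z'-\operatorname{logit}z)(m(z')-m(z)).\tag{3}$$

We will also use
$$\eta-\frac12=\frac{(q-t)(p_0+p_1)}{2p_q},\qquad \theta\le\frac{p_q}{p_0+p_1}\le1.\tag{4}$$

### A. Minimax Lower Bound

**Theorem 1.** *With labeled or unlabeled data, there is $c>0$ such that for all $n$ and $S$,*
$$\mathcal R_{n,S}\ge c\big(n^{-(1+\alpha)/2}+S^{-\gamma}\big).$$
*If the update rule reads only labels and is fixed before the densities are chosen, then $S^{-\gamma}$ can be replaced by $S^{-(1+\alpha)/2}$. This holds even if the detectors attached to the states depend on the densities.*

*Proof.* Every $\mu$ with $|\mu|\le1$ arises from a pair of densities. Add atoms at 0 and 1 so that $t$ and $1-t$ both integrate to 1. Let $p_0$ be the quantile function of the resulting measure on $[0,2]$, and let $p_1=1-p_0$ there. Any further coordinates are uniform.

This pair has $V\ge1-|\mu|/2$. By (4), it satisfies (MA) at $q$ provided that
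$$\mu([q-h,q+h])\le h^\alpha\qquad(0<h\le1).\tag{5}$$
All measures below have mass at most a small constant $\kappa$, so $V\ge V_{\min}$. It is therefore enough to treat labeled data.

Suppose that two priors at distance $\delta$ induce laws of the state within total variation $1/2$, and that $\mu$ has an atom of mass $v$ at their midpoint. By (1), their excess risks sum to at least $v\delta/4$. We use this three times.

*Samples.* For $\delta$ a small multiple of $n^{-1/2}$, the laws of $n$ labels under $\theta$ and $\theta+\delta$ are within total variation $1/2$. A single atom of mass $\kappa\delta^\alpha$ satisfies (5) at both priors. This gives the first term.

*Memory.* Let
$$M=\big\lceil\sqrt{2S/(\theta(1-\theta))}\big\rceil,\qquad\delta=(1-2\theta)/M,\qquad q_i=\theta+i\delta\quad(0\le i\le M).$$
For any machine, some $i$ has $m(q_i)-m(q_{i-1})\le S/M$. By (3) and Pinsker's inequality, the two limit laws are within total variation $1/2$.

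Put $\beta=\max\{1,\alpha\}$ and place mass $\kappa\delta^\beta$ at each of the $M$ midpoints. This choice does not depend on the machine. No atom lies within $h<\delta/2$ of a grid point. For $h\ge\delta/2$, at most $4h/\delta$ atoms do, with total mass at most $2^{\beta+1}\kappa h^\beta$. Thus (5) holds at every $q_i$, and
$$\max_i\bar\rho(q_i)\ge\kappa\delta^{1+\beta}/8\ge cS^{-\gamma}.$$

*A fixed update rule.* Now $i$ is known before $\mu$ is chosen. A single atom of mass $\kappa\delta^\alpha$ at that midpoint gives $cS^{-(1+\alpha)/2}$. ∎

### B. Upper Bound

In this subsection, $V=1$ for labeled data and $V=V(p_1,p_0)$ for unlabeled data. In both cases the machine can read bits of mean $z_0+Vq$ with $z_0$ known, namely $Y_i$ or $\mathbf 1\{p_1(X_i)>p_0(X_i)\}$.

**Lemma 2.** *For every $p\ge1$ there is $C_p$ with the following property. Let $g:[0,1]\to(0,1]$ be 1-Lipschitz. There is a machine with at most*
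$$C_pV^{-1}\int_0^1g(q)^{-2}\,dq$$
*states, each carrying an estimate of $q$, such that for all $q\in[0,1]$, $n\ge1$ and $x>0$,*
$$\mathbb P(|\hat q_n-q|\ge x)\le C_p(\delta/x)^p,\qquad\delta=\max\{g(q),(nV^2)^{-1/2}\}.$$

The proof is in Appendix A.

**Theorem 2.** *Fix $\bar\alpha<\infty$. For every pair $(p_0,p_1)$ and every $S$, there is one $S$-state machine such that*
$$\rho_n(q)\le C\big[(nV^2)^{-(1+\alpha)/2}+(SV)^{-\gamma}\big]$$
*for all $n$, all $\alpha\le\bar\alpha$, and all $q$ with $(p_1,p_0,q)\in\mathcal P_{\theta,\alpha}$. The constant $C$ depends only on $\bar\alpha$, $\theta$ and $C_0$.*

*Proof.* Take $p=\bar\alpha+4$ in Lemma 2 and decide $H_1$ when $t\le\hat q_n$. This differs from the Bayes decision only if $|\hat q_n-q|\ge|t-q|$. Therefore
$$\rho_n(q)\le C\big[\Omega((nV^2)^{-1/2})+\Omega(g(q))\big],\tag{6}$$
where
$$\Omega(h)=\int|t-q|\min\{1,(h/|t-q|)^p\}\,\mu(dt).$$
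By (MA) and (4), $\mu(0<|t-q|\le h)\le Ch^\alpha$. Summing over dyadic distances gives
$$\Omega(h)\le Ch^{1+\alpha}.\tag{7}$$

It remains to choose $g$. Put $\Delta=51C_p/(SV)$. We may assume $\Delta\le1$, since otherwise the theorem is trivial. For a half-open dyadic interval $I\subset[0,1)$, let $\omega_I=|I|\mu(I)/\Delta$, and call $I$ *heavy* if $\omega_I\ge1$. There are finitely many heavy intervals. Writing $3I$ for the concentric triple of $I$, define
$$g(q)=\min\Big\{\sqrt\Delta,\ \min_{I\text{ heavy}}\big(|I|\omega_I^{-1/3}+\operatorname{dist}(q,3I)\big)\Big\}.$$

*Number of states.* The inverse square of the term indexed by $I$ has integral at most
$$5\omega_I^{2/3}/|I|=5\mu(I)\omega_I^{-1/3}/\Delta.$$
Passing from an interval to its parent at least doubles $\omega_I$. So the sum of $\omega_I^{-1/3}$ over the heavy intervals containing any given point is at most $\sum_{j\ge0}2^{-j/3}<5$. Hence
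$$\int_0^1g^{-2}\le(1+25|\mu|)/\Delta\le51/\Delta,$$
and the machine has at most $S$ states.

*Excess risk.* For dyadic $x\le1$, the interval $[q-x,q+x]$ meets at most three dyadic intervals $I$ of length $x$, and each has $\operatorname{dist}(q,3I)=0$. If such an $I$ is heavy, then $\omega_I\le(x/g(q))^3$. Thus
$$x\,\mu([q-x,q+x])\le3\Delta\max\{1,(x/g(q))^3\}.$$
Start with the dyadic $x\in(g(q)/2,g(q)]$ and sum over larger dyadic distances. Since $p\ge4$, we get $\Omega(g(q))\le C\Delta$.

Also $g\le\sqrt\Delta$, so (7) gives $\Omega(g(q))\le C\Delta^{(1+\alpha)/2}$. Together these yield $\Omega(g(q))\le C\Delta^\gamma$. The theorem follows from (6) and (7). ∎

**Remark 1.** The bound $\Omega(g(q))\le C\Delta$ uses no margin assumption. A prior is hard when much of $\mu$ lies near it. Since $|\mu|\le2$, few priors can be hard, and the known densities tell the machine which ones. Memory can be concentrated on those priors, whereas samples cannot.

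## III. Exact Excess Risk with Labeled and Unlabeled Data

Now fix $p_0\ne p_1$ and let the stream be arbitrarily long. Define
$$r_S=\inf_{\text{machines}}\ \sup_{q\in[0,1]}\bar\rho(q).$$

For unlabeled data, let $[-a,1+b]$ be the set of real $s$ for which $p_s=(1-s)p_0+sp_1$ is nonnegative almost everywhere. Thus
$$\frac a{1+a}=\operatorname*{ess\,inf}\frac{p_0}{p_1},\qquad\frac b{1+b}=\operatorname*{ess\,inf}\frac{p_1}{p_0}.$$
The endpoints $p_{-a}$ and $p_{1+b}$ are the mutually irreducible pair of [14]. For labeled data, set $a=b=0$.

In both cases put
$$z(q)=\frac{q+a}{1+a+b},\qquad B_k(q)=z(q)^k(1-z(q))^{N-k}.$$
For a finitely supported distribution $\lambda$ on $(0,1)$, let $E_k$ denote expectation under the posterior $\lambda_k\propto B_k\lambda$. Let $J_k(\lambda)=\min_\phi E_kL(q,\phi)$.

**Theorem 3.** *With either kind of data, and for every $S$,*
$$r_S=\sup_\lambda\ \min_{0\le k\le N}J_k(\lambda).$$
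*In particular, if $p_1/p_0$ and $p_0/p_1$ are both essentially unbounded, the labeled and unlabeled values of $r_S$ coincide.*

*Proof.* An unlabeled datum can be generated from a Bernoulli$(z(q))$ bit by drawing from $p_{1+b}$ on a one and from $p_{-a}$ on a zero. So with either kind of data, Lemma 1 gives weights $u_k$ and detectors $\phi_k$ such that
$$\bar\rho(q)=\frac{\sum_ku_kB_k(q)L(q,\phi_k)}{\sum_ku_kB_k(q)},\qquad0<q<1.\tag{8}$$
The inequality $\bar\rho(q)\le r$ then reads
$$\sum_ku_kB_k(q)\,[L(q,\phi_k)-r]\le0.\tag{9}$$
Integrating against $\lambda$ shows that some $J_k(\lambda)\le r$. This proves the lower bound.

Conversely, let $r=\sup_\lambda\min_kJ_k(\lambda)$. Normalize $\sum_ku_k=1$. The tuples $(u_k,u_k\phi_k)_k$ form a convex weak-* compact set, on which the left side of (9) is affine and continuous. For each $\lambda$, some tuple makes its $\lambda$-average nonpositive. The minimax theorem, applied to finite sets of priors, and compactness give one tuple satisfying (9) for all $q\in(0,1)$.

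Delete zero weights at the two ends and cancel common powers of $z$ and $1-z$. This can only reduce $N$, and leaves $u_0,u_N>0$. The law (2) is now jointly continuous in the weights and in $z\in[0,1]$. At arbitrarily small cost we may therefore make all weights positive.

To realize (8), we move only on extreme observations, as Hellman and Cover do [5]. For $0<\epsilon<1$, take the disjoint sets
$$A_1=\{p_{-a}<\epsilon p_{1+b}\},\qquad A_0=\{p_{1+b}<\epsilon p_{-a}\}.$$
The number $v_1=\int_{A_1}p_{1+b}$ is positive, since otherwise $(p_{-a}-\epsilon p_{1+b})/(1-\epsilon)$ would be a density $p_s$ with $s<-a$. Likewise $v_0=\int_{A_0}p_{-a}>0$. For labeled data, use $A_i=\{Y=i\}$ and $v_i=1$.

Fix a small $\xi>0$. On $A_1$, move from $k-1$ to $k$ with probability $\xi u_k/v_1$. On $A_0$, move from $k$ to $k-1$ with probability $\xi u_{k-1}/v_0$. Otherwise stay. By detailed balance, the limit law is (2) with a parameter $z'$ satisfying
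$$\frac{z'}{1-z'}=\frac{z+\epsilon_1(1-z)}{1-z+\epsilon_0z},\qquad z=z(q),\quad0\le\epsilon_0,\epsilon_1\le\epsilon.$$
This includes the absorbing cases $z'\in\{0,1\}$. Since $|z'-z|\le\epsilon$, uniform continuity gives $r_S\le r$ as $\epsilon\to0$. ∎

To evaluate the formula for large $S$, define
$$\nu(dt)=\frac{(t+a)(1+b-t)}{1+a+b}\,\mu(dt).$$
Let $\nu_{\rm ac}$, $\nu_{\rm at}$ and $\nu_{\rm sc}$ be its absolutely continuous, atomic and singular continuous parts. Let
$$w=\max_{y>0}\frac y{1+e^y}=0.2784\ldots,\qquad\text{so that}\quad\ln(1/w)=1+w.$$

**Theorem 4.** *For every $S$, we have $r_S\le(1+a+b)/(2S)$. As $S\to\infty$, every limit point of $Sr_S$ lies in $[\Gamma,\Gamma+|\nu_{\rm sc}|]$, where*
$$\Gamma=\tfrac12|\nu_{\rm ac}|+w|\nu_{\rm at}|.$$
*In particular, $Sr_S\to\Gamma$ if the law of the likelihood ratio has no singular continuous part.*

The proof is in Appendix B.

**Remark 2.** Atoms of $\mu$ cause the slowest rate in $n$. For memory they are cheaper than continuous mass, because $w<1/2$.

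**Remark 3.** The unlabeled weight in $\nu$ exceeds the labeled weight $t(1-t)$ by
$$\frac{a(1-t)^2+bt^2+ab}{1+a+b}.$$
So when $\mu\ne0$ has no singular continuous part, the unboundedness condition in Theorem 3 is also necessary for labels to be worthless.

**Remark 4.** For two Gaussians with equal variances, labels do not improve $r_S$, however small $V$ is. For a binary symmetric channel with crossover probability $\epsilon<1/2$, we have $\mu=\delta_\epsilon+\delta_{1-\epsilon}$, $V=1-2\epsilon$ and $a=b=\epsilon/V$. The ratio of unlabeled to labeled excess risk then tends to $V+1/V$. This exceeds 2 even for a nearly noiseless channel.

## IV. Final Remarks

Table I compares the rates. The upper bound in its second row is Lemma 2 with constant $g$.

**Table I. Minimax excess risk under (MA)**

| Memory | Rate |
|---|---|
| Unlimited [1] | $n^{-(1+\alpha)/2}$ |
| $S$ states, label updates that ignore the densities | $n^{-(1+\alpha)/2}+S^{-(1+\alpha)/2}$ |
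| $S$ states, updates designed for the densities | $n^{-(1+\alpha)/2}+S^{-\max\{1,(1+\alpha)/2\}}$ |

The value $\alpha=1$, identified as typical in [1], is thus a threshold. Designing the memory for the densities improves the rate exactly when $\alpha<1$.

Our machines are randomized, and we have not treated deterministic ones. Theorems 3 and 4 concern the long run, and their unlabeled machines may wait a long time for extreme observations. The exact sample cost of that waiting remains open, as does the contribution of $\nu_{\rm sc}$ in Theorem 4.

## Appendix A. Proof of Lemma 2

The machine performs a noisy search with backtracking, an idea taken from [15] and [16]. Here the depth of the search varies with position, and the error must be controlled at every fixed time. Put $s=\lceil2p\rceil+2$, and let $\epsilon>0$ be small in terms of $s$. Constants $C$ depend only on $p$.

**Comparisons.** Replace each bit by a fair bit with probability $1/2$. Its mean becomes
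$$y(q)=\tfrac14+\tfrac12(z_0+Vq)\in[\tfrac14,\tfrac34].$$
To compare $q$ with $x\in[0,1]$, start a counter at 0. On a one, increase it with probability $1-y(x)$. On a zero, decrease it with probability $y(x)$. Report "above" at $T$ and "below" at $-T$.

The log ratio of the two step probabilities is $\operatorname{logit}y(q)-\operatorname{logit}y(x)$, which has magnitude at least $2V|q-x|$. By gambler's ruin, the report is wrong with probability at most $e^{-2VT|q-x|}$. The counter moves with probability at least $1/4$, and the expected remaining time from any position is at most $16T^2$.

**The machine.** A *node* is a pair $(h,c)$ with level $h\in\{1,\frac12,\frac14,\dots\}$, center $c\in h\mathbb Z\cap[0,1]$, and $g(c)\le4h$. Its estimate is $c$. The machine starts at $(1,0)$. A *round* at $(h,c)$ has three steps.

1. Enter a waiting state, and leave it with probability $V^2h^2$ per datum.
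2. Consider the grid $\frac h2\mathbb Z\cap[0,1]\cap[c-3h,c+3h]$. From left to right, compare $q$ with the midpoints of consecutive grid points, using $T=\lceil2\ln(12/\epsilon)/(Vh)\rceil$. Let $c'$ be the grid point just before the first "below", or the last grid point if there is none.
3. If $|c'-c|<3h$ and $(h/2,c')$ is a node, move there. Otherwise move to $(2h,c'')$, where $c''$ is a point of $2h\mathbb Z\cap[0,1]$ nearest to $c'$.

The second kind of move never occurs at $h=1$. It always reaches a node, since $|c''-c|\le4h$ gives $g(c'')\le8h$.

A node uses at most $C/(Vh)$ states. By the Lipschitz property, level $h$ has at most $2|\{g\le5h\}|/h$ nodes. Summing over levels gives at most $CV^{-1}\int g^{-2}$ states.

**One round.** Fix $q$ and put $D=\max\{h,|c-q|\}$. Call a node *good* if $D=h$. The initial node is good, and each level has at most three good nodes.

Call a round *correct* if all its comparisons at distance at least $h/4$ from $q$ are right. There are at most 12 comparisons, so given the past a round is incorrect with probability at most $\epsilon$. Any round multiplies $D$ by at most 5 and $D/h$ by at most 10. A correct round has two cases.

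- If $|c'-c|<3h$, then $|c'-q|\le h/2$ and the next node is good. If also $h\ge g(q)$, then $g(c')\le2h$, so the next level is $h/2$.
- If $|c'-c|=3h$, then $q$ lies on the same side of $c$ as $c'$, at distance at least $5h/2$ from $c$. The level doubles and $D$ does not increase, so $D/h$ is at least halved. This case cannot occur at a good node.

From every state, the expected remaining duration of a round is at most $C(Vh)^{-2}$. The duration therefore has an exponential tail on this scale, and its $L^s$ norm is at most $C(Vh)^{-2}$.

**Stages.** A *stage* runs from one arrival at a good node to the next. Suppose it has more than $k$ rounds, and $f$ of the first $k$ are incorrect. Then $10^f2^{-(k-f)}>1$, so $f>k/5$. Hence
$$\mathbb P(\text{more than }k\text{ rounds})\le(2\epsilon^{1/5})^k.$$
If the stage starts at level $h$, its $k$th round has level at least $2^{-k}h$ and has $D\le5^kh$. Whether that round takes place is determined before it begins. Summing over $k$, with $\epsilon$ small, gives
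$$\|\text{duration of the stage}\|_s\le C(Vh)^{-2},\qquad\mathbb E\sum_{n\text{ in the stage}}D_n^s\le CV^{-2}h^{s-2}.\tag{10}$$
For $1\le j\le s$, the level $h^+$ at which the stage ends satisfies
$$\mathbb E(h^+)^j\le Ch^j,\qquad\text{and}\qquad\mathbb E(h^+)^j\le\tfrac34h^j\ \text{ if }h\ge g(q).\tag{11}$$
For the second bound, a correct first round gives $h^+=h/2$, and all other outcomes contribute $o(1)h^j$ as $\epsilon\to0$.

**Reaching a level.** Fix a dyadic $\bar h\in[g(q),1]$. Call the waiting states of good nodes of level at most $\bar h$ *home*, and let $\tau$ be the first time at home.

By (11), the starting levels of successive stages, stopped at $\tau$, form a nonnegative supermartingale. After a stage starts at level $h>\bar h$, the chance that another does so before $\tau$ is at most $3/4$. Minkowski's inequality and (10) give
$$\|\tau\|_s\le\sum_{h>\bar h}\sum_{i\ge0}(3/4)^{i/s}\,C(Vh)^{-2}\le C(V\bar h)^{-2}.\tag{12}$$

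**Staying accurate.** Consider an excursion that leaves a home state of level $h$ and ends at the next visit home. All its stages after the first start above $\bar h$. By (10) and (11) with $j=s-2$, the expected sum of $D_n^s$ over the excursion is at most $CV^{-2}h^{s-2}$.

At any given time, an excursion from that state begins with probability at most $V^2h^2$. Decomposing according to the last visit home, we obtain
$$\mathbb E[D_n^s;\ \tau\le n]\le\bar h^s+\sum_{h\le\bar h}3V^2h^2\cdot CV^{-2}h^{s-2}\le C\bar h^s.\tag{13}$$

Finally, we may assume $\delta<x\le1$. Choose a dyadic $\bar h\in[\sqrt{x\delta},2\sqrt{x\delta})$. By (12), (13) and Markov's inequality,
$$\mathbb P(|\hat q_n-q|\ge x)\le C(nV^2\bar h^2)^{-s}+C(\bar h/x)^s\le C(\delta/x)^{s/2}.$$
Since $s/2\ge p$, the lemma follows. ∎

## Appendix B. Proof of Theorem 4

Change variables from $q$ to $z(q)$, and replace $\mu$ by $1+a+b$ times its image. This preserves (1). We may thus assume that the bits have mean $q$, that $q$ ranges over an interval $Q\subset[0,1]$, that $\mu$ is carried by the interior of $Q$, and that $\nu=t(1-t)\mu$.

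### A. Upper Bound

Fix $\lambda$ and suppose $r=\min_kJ_k(\lambda)>0$. All error terms below are uniform in $\lambda$. By (1),
$$J_k=\int j_k\,d\mu,\qquad j_k(t)=\min\{E_k(q-t)_+,\,E_k(t-q)_+\}.$$

Let $x_k=E_kq$. Write $E'_k$ for posterior expectation after $k$ ones in $N+1$ bits, and put $y_k=E'_kq$. These posteriors arise by reweighting $\lambda_k$ by $1-q$ or by $q$. Hence $y_k\le x_k\le y_{k+1}$, and for every function $F$,
$$\operatorname{Cov}_k(q,F)=x_k(1-x_k)(E'_{k+1}F-E'_kF).\tag{14}$$
For $F_t=\mathbf 1\{q>t\}$, this covariance is a convex combination of the two terms defining $j_k(t)$. Therefore
$$j_k(t)\le x_k(1-x_k)(E'_{k+1}F_t-E'_kF_t).\tag{15}$$
The differences are nonnegative and telescope, so $\sum_kj_k(t)\le1/4$. Thus $Sr\le|\mu|/4$. By Theorem 3, this proves the first assertion.

**Most posteriors are concentrated.** Put $T=\lceil S^{1/2}\rceil$ and $\delta=S^{-1/4}$. Call $k$ *regular* if $T\le k\le N-T$ and $x_{k+T}-x_{k-T}\le\delta$. Since $x_k$ is nondecreasing, only $O(S^{3/4})$ indices are irregular.

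For regular $k$, Markov's inequality gives $\lambda_{k+T}(q\le x_k+2\delta)\ge\delta$. Also $d\lambda_k/d\lambda_{k+T}\propto e^{-T\operatorname{logit}q}$, and the logit has slope at least 4. Consequently
$$\lambda_k(q>x_k+3\delta)\le e^{-4\delta T}/\delta.$$
The lower tail is symmetric. Hence
$$j_k(t)=o(S^{-2})\quad\text{for regular }k\text{ and }|t-x_k|>3\delta.\tag{16}$$
Combining this with (15) gives, uniformly in $t$,
$$\sum_{k\text{ regular}}j_k(t)\le t(1-t)+o(1).\tag{17}$$

**Absolutely continuous mass.** By (14),
$$\int j_k(t)\,dt=\tfrac12\operatorname{Var}_k(q)=\tfrac12x_k(1-x_k)(y_{k+1}-y_k).$$
For regular $k$, the intervals $[y_k,y_{k+1}]$ contain $x_k$, have length at most $\delta$, and have disjoint interiors. So for continuous $f\ge0$ on $[0,1]$, (16) gives
$$\sum_{k\text{ regular}}\int j_kf\,dt\le\tfrac12\int t(1-t)f\,dt+o(1).\tag{18}$$
By (17) and approximation in $L^1$, this holds for every integrable $f\ge0$.

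**One atom.** Suppose that $j_k(t)\ge v$ and $j_{k+D}(t)\ge v$, where $v>0$ and $D>2$. Put $s=\operatorname{logit}q-\operatorname{logit}t$. Then
$$E_k\big[(q-t)_++e^{Ds}(t-q)_+\big]\ge vE_k\big[1+e^{Ds}\big].$$
So some $q$ has $v\le|q-t|/(1+e^{D|s|})$. Using $|q-t|\le t(1-t)|s|e^{|s|}$ and convexity of the exponential,
$$\frac v{t(1-t)}\le\frac{|s|}{e^{-|s|}+e^{(D-1)|s|}}\le\frac{|s|}{1+e^{(D-2)|s|}}\le\frac w{D-2}.$$
It follows that
$$\#\{k:j_k(t)\ge v\}\le3+w\,t(1-t)/v.\tag{19}$$

**Counting indices.** Fix $0<\epsilon<1$. Choose atoms $t_1,\dots,t_M$ carrying all but $\epsilon$ of $\nu_{\rm at}$. Let $\mathcal K_i$ be the set of regular $k$ with $|x_k-t_i|\le3\delta$, and let $\mathcal K_0$ contain the other regular indices. By (16)–(18),
$$r|\mathcal K_0|\le\tfrac12|\nu_{\rm ac}|+|\nu_{\rm sc}|+\epsilon+o(1).$$
For $i\ge1$,
$$\sum_{k\in\mathcal K_i}\int_{t\ne t_i}j_k\,d\mu\le\mu(0<|t-t_i|\le6\delta)+o(1)=o(1).$$
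Since $J_k\ge r$, all but $o(1)/(\epsilon r)$ indices in $\mathcal K_i$ satisfy $\mu(\{t_i\})j_k(t_i)\ge(1-\epsilon)r$. By (19) and $r=O(1/S)$,
$$r|\mathcal K_i|\le w\,\nu(\{t_i\})/(1-\epsilon)+o(1).$$
The irregular indices contribute $O(rS^{3/4})=o(1)$ to $rS$. Adding these bounds and letting $\epsilon\to0$ gives $\limsup Sr_S\le\Gamma+|\nu_{\rm sc}|$.

### B. Lower Bound

For each $S$, take a machine with $\sup_q\bar\rho(q)\le r:=r_S+S^{-2}$, written in the form (8). Replace each $\phi_k$ by a threshold rule with the same value of $\int\phi_k\,d\mu$, randomizing at the threshold if necessary. By (1), this does not increase the excess risk at any $q$.

With $m(q)=E_qK$, the measure $\sigma_S=r\,dm$ has mass at most $rS=O(1)$. Pass to a subsequence along which $Sr_S$ tends to its lower limit and $\sigma_S$ converges weakly to some $\sigma$. It suffices to prove $\sigma\ge\nu_{\rm ac}/2$ and $\sigma\ge w\nu_{\rm at}$, because these two measures are mutually singular.

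**Absolutely continuous mass.** Let $f$ be the density of $\mu_{\rm ac}$. Fix a closed interval $I$ in the interior of $Q$, a number $0<\epsilon<1$, and $A>4/\sqrt\epsilon$. Cut $I$ into equal windows $W$ of length $\ell\in[A\sqrt r,2A\sqrt r]$. Let $f_W$ be the average of $f$ on $W$.

Keep the windows satisfying
$$f_W\ge\epsilon,\qquad\ell\int_W|f-f_W|\le\epsilon r.$$
Since $\sum_W\int_W|f-f_W|\to0$, those failing the second condition have total length $o(1)$.

For a kept window, let $\tilde q$ be the threshold of $\phi_K$ clipped to $W$. For $q\in W$,
$$L(q,\phi_K)\ge\tfrac12f_W(\tilde q-q)^2-\epsilon r.$$
Thus $E_q(\tilde q-q)^2\le v:=2(1+\epsilon)r/f_W$. In particular, $E_q\tilde q$ increases by at least $\ell-2\sqrt v$ across $W$.

By the Cramér–Rao inequality, the squared derivative of $E_q\tilde q$ is at most $v\,m'(q)/(q(1-q))$. Integrating and applying Cauchy–Schwarz gives
$$\sigma_S(W)\ge\frac{(1-2\sqrt v/\ell)^2}{2(1+\epsilon)}\,f_W\,\ell\,\min_{q\in W}q(1-q).$$
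Here $\sqrt v/\ell\le2/(A\sqrt\epsilon)$. Sum over the kept windows, and let $S\to\infty$, $A\to\infty$ and $\epsilon\to0$ in that order. We get $\sigma(I)\ge\nu_{\rm ac}(I)/2$ for every such $I$, and hence $\sigma\ge\nu_{\rm ac}/2$.

**Atoms.** Let $v=\nu(\{t\})>0$. Write $P_{[s]}$, $E_{[s]}$ and $m_{[s]}$ for the law, expectation and mean of $K$ when $\operatorname{logit}q=\operatorname{logit}t+s$. Fix small $\delta,\epsilon>0$. For $|s|\le\delta$,
$$\ln E_{[s]}e^{\delta K}\le\delta m_{[2\delta]},\qquad\ln E_{[s]}e^{-\delta K}\le-\delta m_{[-2\delta]}.$$
By Chernoff's bound, one interval $U$ of length
$$D=m_{[2\delta]}-m_{[-2\delta]}+(2/\delta)\ln(2/\epsilon)$$
contains $K$ with probability at least $1-\epsilon$ under all these laws.

Take $h=(1+1/w)r/v$, which tends to zero. On $U$, the likelihood ratio of $P_{[h]}$ to $P_{[-h]}$ varies by a factor of at most $e^{2hD}$. Let $e_\pm$ be the probability under $P_{[\pm h]}$, given $K\in U$, of departing from the Bayes decision at $t$. Then
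$$(1-e_+)(1-e_-)\le e^{2hD}e_+e_-,$$
so $\max e_\pm\ge1/(1+e^{hD})$.

Both priors lie at distance $(1+o(1))t(1-t)h$ from $t$. By (1),
$$r\ge(1-\epsilon-o(1))\frac{vh}{1+e^{hD}},$$
that is, $1+e^{hD}\ge(1-\epsilon-o(1))(1+1/w)$. Letting $S\to\infty$ and then $\epsilon\to0$ gives
$$\liminf\ r\,(m_{[2\delta]}-m_{[-2\delta]})\ge\frac{v\ln(1/w)}{1+1/w}=wv.$$
Letting $\delta\to0$ shows that $\sigma(\{t\})\ge wv$. Hence $\liminf Sr_S\ge|\sigma|\ge\Gamma$. ∎
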